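\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\loss}{\mathrm{loss}}

\title{Distributional Lifting to Arbitrary Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient learners are usually analyzed under one product or Gaussian distribution, while data often come from several overlapping populations. We prove a distributional-lifting theorem for \emph{arbitrary mixtures}. Any testable learner for subcubes, product distributions, or Gaussians can be converted, as a black box, into one for all mixtures of $k$ such distributions. At fixed accuracy, the running time is a fixed polynomial in the dimension $n$ and the time of the base learner, times a quasipolynomial in $k$ (and, for Gaussians, in a condition number).

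The lifter of Blanc, Lange, Strassle, and Tan needs the components to lie on disjoint subcubes of codimension $d$, and takes time $n^{O(d)}$. Ours needs no separation and removes $d$ from the exponent of $n$. It runs below the known lower bounds for learning the mixture itself, exponentially so for Gaussians.

For learners based on moment matching, no condition number is needed. For example, constant-degree polynomial threshold functions can be agnostically learned under every mixture of $k$ Gaussians in time $n^{\poly(1/\eps)}\cdot 2^{\polylog(k/\eps)}$. A statistical query lower bound indicates that the testability assumption cannot simply be dropped.
\end{abstract}

\section{Introduction}

\paragraph{Learning under one distribution.}
Distribution-free agnostic learning appears to be intractable even for halfspaces. Under the uniform or Gaussian distribution there are efficient algorithms for many classes \cite{KKMS08}. Many of these now have \emph{testable} versions \cite{RV23,GKK23,STW24}. A testable learner may reject its data. It must not do so when its distributional assumption holds, and any hypothesis that it does output must be nearly optimal.

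\paragraph{Learning under a mixture.}
The standard way to model correlated features is to mix $k$ simple distributions. The number $k$ is a natural measure of distributional complexity. Over $\{\pm1\}^n$, taking $k=1$ gives the product distributions and taking $k=2^n$ gives all distributions. We ask how the cost of supervised learning grows with $k$.

One could learn the mixture first and then treat each component separately, but this is expensive. In the statistical query (SQ) model, learning a mixture of $k$ subcubes has complexity $n^{\Omega(\log k)}$ \cite{BFJ94,FOS08}. Learning a mixture of $k$ Gaussians has complexity $n^{\Omega(k)}$ \cite{DKS17}, and it is also hard under lattice assumptions \cite{BRST21}.

\subsection{Prior work of \cite{BLMT23,BLST25}}

A \emph{distributional lifter} turns a learner for a base family $\D$ into a learner for distributions built from $\D$. Blanc, Lange, Malik, and Tan \cite{BLMT23} lifted uniform-distribution learners to decision tree distributions, using conditional samples. Blanc, Lange, Strassle, and Tan \cite{BLST25} obtained a stronger result from random examples alone.

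\medskip\noindent\textbf{The lifter of \cite{BLST25}.} \emph{Let $\D$ be closed under restrictions. Suppose the support of $D^\star$ is covered by disjoint subcubes of codimension $d$, on each of which $D^\star$ is a member of $\D$. Then a polynomial-time learner for $\D$ yields an $n^{O(d)}$-time learner for $D^\star$.}
\medskip

Their algorithm trains the base learner on every subcube of codimension $d$ and assembles the results using a test set. It never identifies the decomposition, and they advocate the view that lifting need not go through distribution learning.

\subsection{Limitations of the existing lifters}

\begin{enumerate}
\item \textbf{The components must be disjoint.} A few coordinates must reveal which component produced an example. This already excludes a typical mixture of two product distributions.
\item \textbf{Lifting is no faster than learning the distribution.} A depth-$d$ tree with uniform leaves has a density of degree $d$, which can itself be estimated in time $n^{O(d)}$.
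\item \textbf{The components are found by enumeration.} There is no comparable list of candidates for Gaussians.
\end{enumerate}

\section{This work}

We remove all three limitations for testable learners.

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]\label{thm:intro}
Fix $\eps>0$ and any concept class $\C$. Suppose $\C$ is testably learnable to excess error $c\eps^2$ in time $t$ under each given member of $\D$. Then $\C$ is testably learnable to excess error $\eps$, from random examples, under every unknown mixture of $k$ members of $\D$. The running time is
\begin{itemize}
\item $\poly(n,t)\cdot k^{O(\log k)}$ if $\D$ consists of the uniform distributions on subcubes, or of the product distributions on $\{\pm1\}^n$;
\item $\poly(n,t)\cdot 2^{\polylog(k\kappa)}$ if $\D$ consists of the Gaussians and the mixture has condition number $\kappa$.
\end{itemize}
\end{theorem}

The weights are arbitrary and the components may overlap. The labels are arbitrary too, and the error is $\mathrm{opt}+\eps$. When the Gaussian learner is based on moment matching, we also remove $\kappa$ (Theorem~\ref{thm:moments}). Published base learners \cite{GKK23,STW24} then give the following.

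\begin{corollary}\label{cor:apps}
The following are testably, and hence agnostically, learnable to excess error $\eps$.
\begin{enumerate}
\item Polynomial threshold functions (PTFs) of any fixed degree, under mixtures of $k$ Gaussians with arbitrary means and nonsingular covariances, in time $n^{\poly(1/\eps)}\cdot2^{\polylog(k/\eps)}$.
\item Degree-$2$ PTFs, under mixtures of $k$ subcubes, in time $n^{\poly(1/\eps)}\cdot(k/\eps)^{O(\log(k/\eps))}$.
\end{enumerate}
\end{corollary}

\paragraph{Lifting is easier than learning the distribution.}
The exponent of $n$ in Theorem~\ref{thm:intro} does not depend on $k$, unlike the lower bounds for learning the mixture. For depth-$d$ trees with uniform or product leaves, the overhead is $2^{O(d^2)}\poly(n)$. This is polynomial up to $d=\sqrt{\log n}$, whereas $n^{O(d)}$ is polynomial only for constant $d$. For Gaussians the dependence on $k$ is quasipolynomial, whereas the SQ complexity of density estimation is exponential.

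\paragraph{Trading accuracy for time.}
For product distributions, a more accurate base learner lowers the overhead. Running it to excess error $\Theta(\eps^3/k)$ makes the overhead $(k/\eps)^{O(1/\eps)}$, a polynomial in $k$.

\paragraph{The role of testability.}
The theorem of \cite{BLST25} applies to ordinary learners and to every restriction-closed family, so ours does not subsume it. Some extra assumption appears to be necessary. Section~\ref{sec:lower} gives a class that is learnable in time $n^{O(\sqrt d)}$ under the uniform distribution, but has SQ complexity $n^{\Omega(d)}$ under depth-$d$ trees.

\subsection{Other related work}

\paragraph{Mixtures.}
Blais, O'Donnell, and Wimmer \cite{BOW10} extended polynomial regression to mixtures of constantly many product distributions by first running the mixture learner of \cite{FOS08}. See \cite{CM19,MV10} for other mixture learners. Every approach that first learns the mixture faces the barriers above.

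\paragraph{Broader distributional assumptions.}
There are tester-learners for halfspaces that accept a whole family of marginals \cite{GKSV23}. There are also learners for heavily contaminated samples from a known distribution \cite{KSTV25}, and for distributions that are smooth relative to a Gaussian \cite{DIKM26}. In our setting the reference distributions are unknown, and finding usable ones is the main task.

\paragraph{Techniques.}
The link between learning and refutation is due to Vadhan \cite{Vad17} and Kothari and Livni \cite{KL18}. Lemma~\ref{lem:blend} is a boosting argument of the kind used for dense model theorems and multiaccuracy \cite{TTV09,HKRR18}. Our Gaussian algorithm uses filters from robust and list-decodable estimation \cite{DKK16,DKS18,DKLPP23}. Other borrowed tools are credited where they appear.

\section{Technical overview}

It suffices to build a \emph{refuter}. This is an algorithm that, when the labels are random, certifies that no concept correlates with them.

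\subsection{Why not isolate a component?}

The obvious plan is to subsample $D^\star$ until what remains is a single Gaussian. The hard instances of \cite{DKS17} obstruct this plan. Their components are thin in a hidden direction, and isolating one would reveal that direction. However, these mixtures look like a single Gaussian to a moment tester, so there is no need to take them apart. We should decompose $D^\star$ only as far as the base learner can tell the difference.

\subsection{The lifter}

Guess some $G\in\D$. We try to blend a piece of the real data with synthetic, randomly labeled points from $G$, so that the base refuter accepts the blend. Each rejection yields a distinguisher, which we use to correct the blend. This process ends in one of two ways.

\begin{itemize}
\item The accepted blend contains a noticeable share of real data. Then that piece of the data is certified, and we remove it.
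\item The accepted blend contains almost no real data. Then we have found an explicit set $T$ that is unlikely under $G$ and contains almost all of the remaining data.
\end{itemize}

In the second case $T$ is far more likely under some true component $D$ than under $G$, and we use it to improve the guess. This defines a game that mentions neither labels nor concepts. A player names distributions $G$, and an opponent must separate each of them from $D$. The player need not find $D$. It only has to reach a guess that the opponent does not answer.

\subsection{Winning the game}

A sample from $D^\star$ comes from $D$ with probability about $1/k$. In quasipolynomial time we can therefore guess polylogarithmically many samples from $D$. For each family, we show that one such sample turns a set $T$ into a better guess. The difficulty is that the first guess may be very far from $D$, so each family also needs a way to keep chains of lucky guesses short.

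\begin{itemize}
\item For \emph{subcubes}, the set reveals a coordinate that $D$ fixes. We arrange that each such coordinate raises the relative weight of $D$ by a constant factor.
\item For \emph{products}, we raise the likelihood by betting on $T$. We then return to a product distribution by freezing the conditional probabilities along the sample. After $O(\log k)$ steps we merge all attempts into one mixture, without knowing which of them was lucky.
\item For \emph{Gaussians}, the first two derivatives of a smoothing of $T$ at the sample give a cutting plane with a dimension-free margin. Polylogarithmically many cuts produce a quadratic that filters out much of the data and little of $D$.
\end{itemize}

\section{Discussion and future work}

Our reduction applies to every family with an efficient strategy in this game. Graphical models are a natural next case. We do not know whether the overhead can be made polynomial in $k$ while the accuracy of the base learner stays independent of $k$. Nor do we know whether $\kappa$ is needed for Gaussian testers that do not use moments. We have not tried to optimize the polylogarithm in the Gaussian bound.

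\section{Preliminaries}

\paragraph{Notation.}
The domain $X$ is $\{\pm1\}^n$ or $\R^n$, and concepts map $X$ to $\{\pm1\}$. The \emph{correlation} of $f$ under a labeled distribution $Z$ is $\E_Z[yf(x)]$. The least error of a concept in $\C$ is $\mathrm{opt}$. Labels are \emph{random} if they are uniform and independent of $x$.

All Gaussians are nondegenerate. A Gaussian mixture $D^\star$ has \emph{condition number} at most $\kappa$ if $\Cov(D^\star)\preceq\kappa\,\Cov(D)$ for each component $D$. Over $\R^n$ we count real arithmetic operations, and treat Gaussian sampling and matrix factorizations as exact.

All estimates are empirical means of bounded variables on fresh samples. At a logarithmic cost, all estimates in a run are simultaneously accurate except with probability $1/100$.

\begin{definition}[Testable learning \cite{RV23}]
A testable learner for $\C$ under a family $\mathcal F$, with excess error $\eps$, either rejects or outputs a hypothesis. For every $Z$, it outputs a hypothesis of error above $\mathrm{opt}+\eps$ with probability at most $1/20$. If the marginal of $Z$ is in $\mathcal F$, it rejects with probability at most $1/20$.
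\end{definition}

\begin{definition}[Refuter]
An $\eps$-refuter for $\C$ under $\mathcal F$ satisfies:
\begin{itemize}
\item \emph{Soundness:} for every $Z$ under which some $f\in\C$ has correlation at least $\eps$, it accepts with probability at most $0.1$.
\item \emph{Completeness:} if the marginal is in $\mathcal F$ and the labels are random, it accepts with probability at least $0.9$.
\end{itemize}
\end{definition}

Our base algorithms are given the parameters of one $G\in\D$ and need completeness only for $G$. Our lifted algorithms are not given $D^\star$.

\begin{fact}[Hybrid argument]\label{fact:hybrid}
Suppose an $m$-sample algorithm $A$ accepts $Z_0$ with probability at least $0.9$ and $Z_1$ with probability at most $0.6$. From samples of both and $\poly(m)$ runs of $A$, we can find with high probability a $\{0,1\}$-valued $g$ with $\E_{Z_1}g-\E_{Z_0}g\ge0.1/m$. Evaluating $g$ takes one run of $A$.
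\end{fact}

\begin{proof}
Pick a random position. Fix the earlier examples from $Z_1$, the later ones from $Z_0$, and the coins of $A$. Let $g$ indicate rejection, as a function of the remaining example. Its expected gap is at least $0.3/m$, so its gap is at least $0.2/m$ with probability at least $0.1/m$. Repeat, estimating each gap to within $0.05/m$.
\end{proof}

The next lemma is essentially that of \cite{KL18}, with boosting by relabeling as in \cite{KK09,Fel10}. We include a proof because we need soundness for all marginals.

\begin{lemma}[Learning and refuting]\label{lem:equiv}
A testable learner with excess error $\eps/8$ yields an $\eps$-refuter. An $\eps$-refuter yields a testable learner with excess error $2\eps$. Both conversions keep the family and take time polynomial in the original time and $1/\eps$.
\end{lemma}

\begin{proof}
For the first statement, run the learner and estimate the correlation of its hypothesis to within $\eps/4$. Accept if the learner did not reject and the estimate is below $\eps/2$.

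For the second, let the refuter use $m$ examples and put $\eta=\min(\eps/2,0.2/m)$. Maintain $p:X\to[-1,1]$, initially $0$. Given $g:X\to[-1,1]$ with $\E[(y-p)g]\ge\eta$, an \emph{update} replaces $p$ by $p+\eta g$, clipped to $[-1,1]$. This lowers $\E(y-p)^2$ by at least $\eta^2$, so there are at most $\eta^{-2}$ updates.

In each iteration, estimate $\E[(y-p)\sign p]$ to within $\eps/2$. If the estimate is below $-\eps$, update with $g=-\sign p$. Otherwise relabel each example by a random sign of mean $(y-p(x))/2$, and estimate the refuter's acceptance probability to within $0.1$.

If this estimate is at least $1/2$, output $\sign p$. By soundness, every $f\in\C$ then satisfies
\[
\E[yf]\le\E[pf]+2\eps\le\E|p|+2\eps\le\E[y\sign p]+3.5\eps .
\]
Otherwise apply Fact~\ref{fact:hybrid} to random labels and the new labels. If the marginal is in the family, we obtain $g_0(x,y)$, and $g=(g_0(\cdot,1)-g_0(\cdot,-1))/2$ is a valid update. Reject if no update is found or the bound on updates is exceeded.
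\end{proof}

\section{The lifter and its analysis}

Throughout, $0<\eps<1/2$ and $c>0$ is a sufficiently small absolute constant.

\begin{theorem}[Lifting to mixtures]\label{thm:main}
Let $\lambda\ge8$. Suppose that, given any $G\in\D$, we can testably learn $\C$ under $G$ with excess error $c\eps^2/\lambda$ in time $t$. Then we can testably learn $\C$ under mixtures of $k$ members of $\D$, with excess error $\eps$, in time $\poly(n,t,\lambda)$ times
\begin{enumerate}
\item $(k/\eps)^{O(\log(k/\eps))}$, if $\D$ is the uniform distributions on subcubes;
\item $(k/\eps)^{O(1+\log(k/\eps)/(\eps\log\lambda))}$, if $\D$ is the product distributions on $\{\pm1\}^n$;
\item $2^{\polylog(k\kappa/\eps)}$, if $\D$ is the Gaussians and the mixtures have condition number at most $\kappa$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lifting moment matching]\label{thm:moments}
Let $\C$ be closed under invertible affine maps of $\R^n$. Suppose $|\E_Qf-\E_{N(0,I)}f|\le c\eps^2$ for all $f\in\C$ whenever the moments of $Q$ of degree at most $\ell$ are within $\Delta\le1$ of those of $N(0,I)$. Then $\C$ is testably learnable under all mixtures of $k$ Gaussians, with excess error $\eps$, in time
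\[
(n\ell)^{O(\ell)}\cdot\poly(1/\Delta)\cdot2^{\polylog(k\ell/\eps)}.
\]
\end{theorem}

This section reduces lifting to the following game. Sections~\ref{sec:subcube}--\ref{sec:gauss} give the strategies.

\begin{definition}[Pursuit game]
The parameters are $w,\beta\in(0,1/2]$ and $\alpha=\beta/\lambda$, with $\lambda\ge8$. There is a hidden $D\in\D$. The player can sample from $D^\star=wD+(1-w)D'$, where $D'$ is arbitrary.

The player repeatedly names some $G\in\D$. The opponent must reply with a \emph{test}: a membership oracle for a set $T$ with
\[
G(T)\le\alpha\qquad\text{and}\qquad D(T)\ge\beta .
\]
The player wins if the opponent ever fails to do so. The opponent may depend on everything that has happened so far. A strategy has \emph{cost} $\tau$ if it runs in time $\tau$ and wins against every opponent with probability at least $1/2$.
\end{definition}

Call a sample \emph{lucky} if it came from $D$. By repetition, a strategy with time $\tau$ and winning probability $p$ gives one of cost $O(\tau/p)$.

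\begin{lemma}[Strategies give lifters]\label{lem:reduction}
Let $w=\eps/(10k)$, $\beta=\eps/20$ and $\eps'=\alpha\eps/32$. Suppose the game for $\D$ has a strategy of cost $\tau$, and $A$ is a time-$t$ $\eps'$-refuter under each given $G\in\D$. Then there is an $\eps$-refuter under mixtures of $k$ members of $\D$ that runs in time $\poly(n,t,\tau,1/(\alpha w))$.
\end{lemma}

Theorem~\ref{thm:main} follows by applying Lemma~\ref{lem:equiv} before and after Lemma~\ref{lem:reduction}, with $\eps/2$ in place of $\eps$ and with the strategies of Lemmas~\ref{lem:subcube}, \ref{lem:product} and~\ref{lem:gauss}(a).

\subsection{Blending real and synthetic data}

Let $Z$ be the input distribution and $D^\star$ its marginal. Let $A$ use $m$ examples, and put $\gamma=\alpha/(40m)$.

\begin{lemma}[Blending]\label{lem:blend}
Given $G\in\D$ and $u:X\to[0,1]$, a procedure making $\poly(m/(\alpha w))$ calls to $A$ and $u$ either fails or returns $v:X\to[0,1]$. With high probability the following hold. If the labels are random, it does not fail. Any $v$ that it returns satisfies
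\begin{equation}\label{eq:blend}
\Big|\E_Gv+\tfrac1w\E_{D^\star}[uv]-1\Big|\le3\gamma,
\qquad
\tfrac1w\E_Z[uv\cdot yf]\le2\eps'\quad\text{for all }f\in\C .
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu$ be the measure $G+uD^\star/w$, whose mass is at most $2/w$. Maintain $s:X\to\R$, initially $0$, and let $v$ be $s$ clipped to $[0,1]$. A \emph{violation} is a function $g:X\to[-1,1]$ with
\[
\int gv\,d\nu-\E_Gg\ge\gamma .
\]
On finding one, replace $s$ by $s-(\gamma w/2)g$.

We first bound the number of violations. Let $\Psi$ be the antiderivative of the clipping function with $\Psi(0)=0$. Let $v^*=dG/d\nu\in[0,1]$, and put $\Phi=\int(\Psi(s)-v^*s)\,d\nu$. Initially $\Phi=0$. Always $\Phi\ge-1/2$, because $\Psi(z)-v^*z\ge-(v^*)^2/2\ge-v^*/2$. Since $\Psi'$ is $1$-Lipschitz, a violation changes $\Phi$ by at most $-\gamma^2w/2+\gamma^2w/4$. So there are at most $2/(\gamma^2w)$ violations.

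In each iteration, estimate $\int v\,d\nu$ to within $\gamma$. If the estimate is more than $2\gamma$ from $1$, one of the constants $\pm1$ is a violation. Otherwise the first part of \eqref{eq:blend} holds. Let $B$ be the distribution proportional to $v\nu$, where points from $G$ get random labels and points from $D^\star$ keep their own. Rejection sampling produces an example from $B$ in $O(1/w)$ expected attempts.

Estimate the probability that $A$ accepts $B$ to within $0.1$. If the estimate is at least $1/2$, return $v$. By soundness every $f\in\C$ has correlation below $\eps'$ under $B$. The synthetic points contribute zero to it, which gives the second part of \eqref{eq:blend}.

Otherwise apply Fact~\ref{fact:hybrid} to the randomly labeled $G$ and to $B$, and average the resulting function over its label. If the input labels are random, this gives $g$ with $\E_Bg-\E_Gg\ge0.1/m\ge4\gamma$. Since $\int v\,d\nu$ is within $3\gamma$ of $1$, this $g$ is a violation. The procedure fails if the search finds nothing or if it exceeds its budget.
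\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduction}}

The function $u$ records the part of the data that is not yet certified.

\begin{quote}
\textbf{The lifted refuter.} Start with $u\equiv1$.
\begin{enumerate}
\item Estimate $\E_{D^\star}u$ to within $\eps/10$. Accept if the estimate is at most $\eps/3$.
\item Run the strategy up to $O(\log(1/(\alpha w)))$ times. Whenever it names $G$, obtain $v$ from Lemma~\ref{lem:blend}, and estimate $p=\E_{D^\star}[uv]/w$ to within $\alpha/8$.
\begin{itemize}
\item If the estimate is at least $\alpha/4$, \emph{remove the piece} $uv$: set $u\leftarrow u-uv$ and go to Step 1.
\item Otherwise reply with $T=\{v\le1/2\}$.
\end{itemize}
\item Reject if blending fails, if all runs end without a removal, or if there are more than $8/(\alpha w)$ removals.
\end{enumerate}
\end{quote}

\paragraph{Efficiency.}
A removed piece has $p\ge\alpha/8$, so at most $8/(\alpha w)$ pieces are removed. Each $v$ is computed by polynomially many runs of $A$ with stored inputs. The same is therefore true of $u$, and the time bound follows.

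\paragraph{Soundness.}
By \eqref{eq:blend}, every removed piece and every $f\in\C$ satisfy
\[
\E[uv\cdot yf]\le2w\eps'=w\alpha\eps/16\le(\eps/2)\,\E[uv].
\]
The pieces and the final $u$ sum to $1$, and at acceptance $\E u<\eps/2$. Hence $\E[yf]<\eps$.

\paragraph{Completeness.}
Let the labels be random and let $D^\star$ be a mixture. On reaching Step 2 we have $\E_{D^\star}u>\eps/5$. Components of weight below $w$ contribute at most $\eps/10$. So some component $D$ of weight at least $w$ has $\E_Du\ge\eps/10$. Regard it as the hidden distribution.

When we reply with $T$, we have $p\le3\alpha/8$. By \eqref{eq:blend}, $\E_G[1-v]\le p+3\gamma\le\alpha/2$, and so $G(T)\le\alpha$. Also $\E_D[uv]\le p$, because $wD\le D^\star$. Hence
\[
D(T)\ge\E_Du-2\,\E_D[uv]\ge\eps/10-\alpha\ge\beta .
\]
Every reply is thus a valid test, and the player can win only through a removal. Each run wins with probability at least $1/2$. With high probability, every visit to Step 2 therefore ends in a removal, and the refuter accepts. \qed

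\section{A strategy for subcubes}\label{sec:subcube}

\begin{lemma}\label{lem:subcube}
The game for subcubes has a strategy of cost $\poly(n)\cdot(w\beta)^{-O(\log(1/w))}$.
\end{lemma}

We identify subcubes with restrictions in $\{\pm1,\star\}^n$. Let $D$ be uniform on $\rho^*$. For a subcube $\rho\supseteq\rho^*$, let $F$ denote the set of coordinates fixed by $\rho^*$ but not by $\rho$.

\begin{fact}[\cite{CSV17}]\label{fact:csv}
Suppose $D^\star\ge wD$ and $\Cov(D)\preceq I$. From samples of $D^\star$, in time $\poly(n/w)$, one can compute $O(1/w)$ vectors such that with high probability one is within Euclidean distance $O(\sqrt{\log(2/w)/w})$ of the mean of $D$.
\end{fact}

\begin{claim}[Starting point]\label{cl:start}
In time $\poly(n/w)$ and with probability $w^{O(\log(1/w))}$, we can find $\rho\supseteq\rho^*$ with $|F|\le L=O(1/w^2)$.
\end{claim}

\begin{proof}
Choose a random vector from Fact~\ref{fact:csv}. Round each entry to $\{-1,0,1\}$ and read $0$ as $\star$. With probability $\Omega(w)$, the result differs from $\rho^*$ in at most $L$ coordinates. Draw $\lceil\log_2(2L)\rceil$ samples, and free each fixed coordinate on which some sample disagrees. Suppose all of them are lucky. Then no correct coordinate is freed, and with probability at least $1/2$ every wrongly fixed one is.
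\end{proof}

\begin{claim}[A test reveals a coordinate]\label{cl:coord}
Let $G$ be uniform on $\rho\supseteq\rho^*$, with $|F|\le L$. Given a test for $G$, in time $\poly(n/(w\beta))$ we can find some $i\in F$ and the value $\rho^*_i$ with probability $(w\beta)^{O(1)}$.
\end{claim}

\begin{proof}
Draw $z$ and suppose it is lucky. Let $M_i=G(T\mid z_{\le i})$ and $\delta_i=|M_i-M_{i-1}|$. For $i\notin F$, the increment has conditional mean zero. Hence $\sum_{i\in F}\E\delta_i\ge\beta-\alpha\ge\beta/2$. Put $\zeta=\beta/(8L)$. Some $i\in F$ has $\E\delta_i\ge4\zeta$, so $\delta_i\ge3\zeta$ with probability at least $\zeta$.

Next, $\E[M_i^2-M_{i-1}^2]$ equals $\E\delta_i^2$ for $i\notin F$, and is at least $-1$ for $i\in F$. Thus $\sum_i\E\delta_i^2\le1+2L\le3L$. By Markov's inequality, $\sum_i\delta_i^2\le6L/\zeta$ except with probability $\zeta/2$.

Estimate every $\delta_i$ to within $\zeta$. Choose a random $i$ whose estimate is at least $2\zeta$, and output $(i,z_i)$. With probability $\Omega(w\zeta)$ there are at most $6L/\zeta^3$ candidates and one of them lies in $F$.
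\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:subcube}]
Start from Claim~\ref{cl:start}, and keep a second subcube $\pi\subseteq\rho$, initially $\rho$. We maintain two invariants: $\rho\supseteq\rho^*$, and every coordinate fixed by $\pi$ but not by $\rho$ is free in $\rho^*$. The potential $\Phi=wD(\pi)/D^\star(\pi)$ starts at $w$ or more and cannot exceed $1$. Play $r=\lceil\log_{5/4}(1/w)\rceil+1$ rounds as follows.

\begin{quote}
Draw $z\sim D^\star$. Look for a coordinate $i$ free in $\pi$ and a value $b$ for which $D^\star(x_i=b\mid\pi)$, estimated to within $0.05$, appears to be at most $1/4$. Choose $(i,b)$ without reference to $z$.
\begin{itemize}
\item If $z_i=-b$, fix $x_i=-b$ in both $\pi$ and $\rho$, and look again with the same $z$.
\item If $z_i=b$, fix $x_i=b$ in $\pi$, and with probability $1/2$ also in $\rho$. End the round.
\item If there is no such pair, name the uniform distribution on $\rho$. Fix the coordinate from Claim~\ref{cl:coord} in both subcubes. End the round.
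\end{itemize}
\end{quote}

While the invariants hold, each round fixes at most one coordinate that is free in $\rho^*$. So $D^\star(\pi)\ge w2^{-r}=w^{O(1)}$, and the estimates take polynomial time. We abort if they take longer.

Consider the pairs $(i,b)$ that would be examined if the first case always applied. Steps with $\rho^*_i=-b$ preserve the invariants and do not lower $\Phi$. Suppose some pair has $\rho^*_i\ne-b$, and take the first. With probability at least $w2^{-r-2}$, the sample is lucky, lies in $\pi$ and has $z_i=b$, and the coin correctly decides whether $\rho^*$ fixes $i$. Then the invariants hold and $\Phi$ grows by a factor of at least $0.5/0.3$.

If there is no such pair, a lucky $z$ leads to the third case. There every free coordinate of $\pi$ takes each value with probability at most $0.8$. Fixing a coordinate of $F$ therefore multiplies $\Phi$ by at least $5/4$.

So with probability $(w\beta)^{O(1)}$, a round either wins or preserves the invariants and multiplies $\Phi$ by at least $5/4$. The second outcome cannot occur $r$ times.
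\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apps}(2)]
Let $\C$ be closed under restrictions, with an $(\eps'/2)$-refuter under the uniform distribution. To refute under a subcube $\rho$, first reject if any of $O(1/\eps')$ examples lies outside $\rho$. Then rerandomize the fixed coordinates and run the given refuter. This is sound: if at most $\eps'/4$ of the mass is outside $\rho$, restricting $f$ changes its correlation by at most $\eps'/2$.

Degree-$2$ PTFs are closed under restrictions and are testably learnable under the uniform distribution in time $n^{\poly(1/\eps)}$ \cite{GKK23}. Apply Lemmas~\ref{lem:equiv}, \ref{lem:reduction} and~\ref{lem:subcube}.
\end{proof}

\section{A strategy for product distributions}\label{sec:product}

\begin{lemma}\label{lem:product}
The game for product distributions has a strategy of cost $\poly(n/\alpha)\cdot w^{-O(s)}$, where $s=\lceil(\ln(1/w)+7)/g\rceil$ and $g=(\beta\ln\lambda)/4$.
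\end{lemma}

We measure progress by $\loss(Q)=\E_{x\sim D}\ln(1/Q(x))\ge0$. Put $R=n\ln(16n/\beta)$, and call $Q$ \emph{bounded} if $Q(x)\ge e^{-R}$ for all $x$.

\subsection{Betting and freezing}

For any fully supported $Q$ and any point $z$, define the product distribution
\[
Q^z(x)=\prod_iQ(x_i\mid z_{<i}).
\]
This is the construction of a decoupled tangent sequence \cite{dlPG99}. If $x,z\sim D$ are independent, then $(z_{<i},x_i)$ is distributed as $x_{\le i}$, because $D$ is a product. The chain rule gives
\begin{equation}\label{eq:freeze}
\E_{z\sim D}\,\loss(Q^z)=\loss(Q).
\end{equation}

To \emph{freeze} $Q$, draw $z\sim D^\star$ and put $\zeta=\beta/(16n)$. Estimate the $n$ conditional probabilities to within $\zeta$, with total failure probability at most $\beta/(4R)$. Replace each estimate $\hat q\in[0,1]$ by $(\hat q+2\zeta)/(1+4\zeta)$.

The resulting product distribution is always bounded. If the estimates are accurate, it is pointwise at least $(1+4\zeta)^{-n}Q^z\ge e^{-\beta/4}Q^z$. By \eqref{eq:freeze}, freezing with a lucky sample therefore raises the expected loss by at most $\beta/2$.

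\begin{claim}[A test lowers the loss]\label{cl:bet}
From a bounded product $G$, a test $T$ for it, and one lucky sample, we can compute in time $\poly(n/\alpha)$ a bounded product $G'$ with $\E\,\loss(G')\le\loss(G)-g$.
\end{claim}

\begin{proof}
Let $Q=G\cdot(1+\lambda\mathbf 1_T)/(1+\lambda G(T))$. Since $\lambda\alpha=\beta$ and $\lambda\ge8$,
\[
\loss(G)-\loss(Q)\ge\beta\ln(1+\lambda)-\lambda\alpha\ge2g .
\]
The conditional probabilities of $Q$ are
\[
Q(x_i=b\mid z_{<i})=G(x_i=b)\cdot\frac{1+\lambda G(T\mid z_{<i},b)}{1+\lambda G(T\mid z_{<i})},
\]
and we can estimate them by sampling from $G$. Freezing $Q$ costs at most $\beta/2\le g$.
\end{proof}

\subsection{Merging attempts}

We cannot tell which of many candidates has low loss. The next claim, based on the optimality condition for mixture likelihoods \cite{Lin83}, makes this unnecessary. Its penalty does not depend on the number of candidates.

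\begin{claim}\label{cl:merge}
Given bounded products $G_1,\dots,G_L$, in time $\poly(L,R,1/w)$ we can compute a mixture $Q$ of them such that, with probability at least $1-1/(4n)$,
\[
\loss(Q)\le\min_j\loss(G_j)+\ln(1/w)+4 .
\]
\end{claim}

\begin{proof}
Draw a sample $S$ of $N$ points from $D^\star$, and start with $Q=G_1$. While some $j$ has $\E_S[G_j/Q]>2$, replace $Q$ by $(1-\eta)Q+\eta G_j$, where $\eta=1/(10N)$.

In such a step, $r=\min(G_j/Q,2N)$ has mean $\bar r\ge2$ on $S$. Using $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, the quantity $\E_S\ln Q$ rises by at least
\[
\eta(\bar r-1)-\eta^2(2N\bar r+1)\ge\eta/2 .
\]
It lies in $[-R,0]$, so there are at most $20NR$ steps.

Now round the mixing weights up to multiples of $1/L$ and renormalize. This at most halves $Q$ pointwise, and leaves at most $(L+1)^L$ possibilities for $Q$. With high probability the lucky points $S_D$ number at least $wN/2$. Then $\E_{S_D}[G_j/Q]\le8/w$ for all $j$, and Jensen's inequality gives $\E_{S_D}\ln(G_j/Q)\le\ln(8/w)$.

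For $N=\poly(L,R,1/w)$, Hoeffding's inequality shows that these averages are within $1$ of their means under $D$, for all $j$ and all possible $Q$ at once.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Maintain a mixture $Q$ of bounded products, initially the uniform distribution. An \emph{attempt} freezes $Q$ to obtain $G^{(0)}$. For $j=0,\dots,s-1$, it then names $G^{(j)}$ and applies Claim~\ref{cl:bet} to obtain $G^{(j+1)}$.

Condition on all $s+1$ samples being lucky. Then $\loss(G^{(j)})+jg$, stopped if the player wins, is a nonnegative supermartingale. Its initial mean is at most $\loss(Q)+1\le R+1$. By Markov's inequality, its final value is at most $\loss(Q)+2$ with probability at least $1/(R+2)$. So with probability at least $w^{s+1}/(R+2)$, the attempt either wins or ends with
\[
\loss(G^{(s)})\le\loss(Q)-\ln(1/w)-5 .
\]

An \emph{epoch} makes $O(w^{-s-1}R\log(2n))$ attempts and replaces $Q$ by the merge of their results. With probability at least $1-1/(2n)$, it wins or lowers $\loss(Q)$ by at least $1$. The loss starts at $n\ln2$ and is nonnegative. Hence $n$ epochs win with probability at least $1/2$.
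\end{proof}

\section{A strategy for Gaussians}\label{sec:gauss}

Work in coordinates where the named distribution $G$ is $N(0,I)$. We say that a test has \emph{degree $\ell$} if it comes with a polynomial $p$ of degree at most $\ell$ and a radius $r$, such that $T$ agrees with $\{p\ge0\}$ on $\{\|x\|\le r\}$ and $G(\|x\|\ge r-1)\le\alpha/2$.

\begin{lemma}\label{lem:gauss}
The game for Gaussians has a strategy of cost
\begin{itemize}
\item[(a)] $\poly(n)\cdot2^{\polylog(\kappa/(\alpha w))}$, if $\Cov(D^\star)\preceq\kappa\,\Cov(D)$ with $\kappa\ge1$;
\item[(b)] $(n\ell)^{O(\ell)}\cdot2^{\polylog(\ell/(\alpha w))}$, if all tests have degree $\ell$.
\end{itemize}
\end{lemma}

A \emph{direction} is a pair $\xi=(a,H)$ of a vector and a symmetric matrix, with $\|\xi\|^2=\|a\|^2+\|H\|_F^2$. It defines the quadratic
\[
q_\xi(x)=\langle a,x\rangle+x^\top Hx-\operatorname{tr}H .
\]
In whichever coordinates are in use, we write $D=N(\mu,\Sigma)$ and $\theta=(\mu,\Sigma-I)$. Note that $\E_Dq_\xi=\langle\theta,\xi\rangle+\mu^\top H\mu$.

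\subsection{From a test to a cutting plane}

In this subsection $G=N(0,I)$ and $\|\theta\|\le W$, for a known $W\ge1$. Let $D_\rho$ be the law of $\rho x+\sqrt{1-\rho^2}\,g$ for independent $x\sim D$ and $g\sim G$. Thus $D_\rho=N(\rho\mu,\,I+\rho^2(\Sigma-I))$.

\begin{fact}[{\cite[Lemma 1.6]{KM21}}]\label{fact:km}
Let $p$ have degree $\ell$ and let $x\sim N(0,I)$. With probability at least $1-\delta$, $\|\nabla^jp(x)\|_F\le O(\ell^3/\delta)\,\|\nabla^{j-1}p(x)\|_F$ for all $1\le j\le\ell$.
\end{fact}

\begin{claim}[Tests survive a little noise]\label{cl:noise}
From a test $T$ we obtain a set $T'$ with $G(T')\le2\alpha$ and $D_{1-\delta}(T')\ge4\alpha$, where
\begin{itemize}
\item[(a)] $\delta=\Theta(\alpha\lambda_0/W)$, if $\Sigma\succeq\lambda_0I$ with $\lambda_0\le1$;
\item[(b)] $\delta=(\alpha/(\ell W))^{O(1)}$, if $T$ has degree $\ell$.
\end{itemize}
\end{claim}

\begin{proof}
(a) Take $T'=T$. After whitening $D$, the parameters of $D$ and $D_{1-\delta}$ differ by at most $2\delta W/\lambda_0$ in norm. By the formula for Gaussian relative entropy and Pinsker's inequality, their total variation distance is $O(\delta W/\lambda_0)\le\alpha$. Recall that $D(T)\ge8\alpha$.

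(b) Let $T'$ consist of $T$, the points with $\|y\|\ge r-1$, and the points with $\|\nabla^jp(y)\|_F>K^j|p(y)|$ for some $j\ge1$. By Fact~\ref{fact:km}, some $K=O(\ell^3/\alpha)$ with $K\ge1$ gives $G(T')\le2\alpha$. Suppose $y\notin T'$ and $\|x-y\|\le1/(2K)$. Then $p(y)<0$, and Taylor expansion gives $|p(x)-p(y)|\le(e^{1/2}-1)|p(y)|$. Hence $x\notin T$.

Put $\rho=1-\delta$ and $s^2=1-\rho^2$. Couple $x\sim D$ and $y\sim D_\rho$ through the same standard Gaussian, in an eigenbasis of $\Sigma$. For each eigenvalue $\nu$ of $\Sigma$,
\[
\Big(\sqrt\nu-\sqrt{\rho^2\nu+s^2}\Big)^2\le\frac{s^4(\nu-1)^2}{\rho^2\nu+s^2}\le s^2(\nu-1)^2 .
\]
Including the means, $\E\|x-y\|^2\le s^2\|\theta\|^2\le2\delta W^2$. For $\delta=\alpha/(8K^2W^2)$, Markov's inequality gives $D_\rho(T')\ge D(T)-\alpha$.
\end{proof}

\begin{claim}[One sample gives a cut]\label{cl:cut}
Let $T'$ and $\delta$ be as above, and let $J=\ln(1/\delta)\ge1$. From one sample of $D$, with $\poly(n,W,J,1/\alpha)$ time and queries to $T'$, we can compute a unit direction $\xi$ such that with probability $\Omega(\alpha/(JW))$,
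\[
\langle\theta,\xi\rangle\ge\eta,\qquad\text{where }\eta=\Theta\Big(\frac1{J\ln(1/\alpha)}\Big)\le1 .
\]
\end{claim}

\begin{proof}
For $\tau\in[0,J]$ put $\rho=1-e^{-\tau}$, $s=\sqrt{1-\rho^2}$ and $\phi(\tau)=D_\rho(T')$. For fixed $x$, let $E$ be the event, over $g\sim G$, that $\rho x+sg\in T'$. Define
\[
\xi_\tau(x)=\Big(\frac{1-\rho}{s}\,\E_g[\mathbf 1_E\,g],\ \ \frac{\rho(1-\rho)}{s^2}\,\E_g[\mathbf 1_E\,(gg^\top-I)]\Big).
\]
The density $h$ of $D_\rho$ satisfies $\partial_\rho h=-\langle\mu,\nabla h\rangle+\rho\langle\Sigma-I,\nabla^2h\rangle$. Write $h$ as the average over $x\sim D$ of the density of $N(\rho x,s^2I)$, and integrate over $T'$. Since $d\rho/d\tau=1-\rho$, we get
\begin{equation}\label{eq:deriv}
\phi'(\tau)=\E_{x\sim D}\langle\theta,\xi_\tau(x)\rangle .
\end{equation}

Both scalar factors in $\xi_\tau$ are at most $1$. For unit $\xi$, the variable $q_\xi(g)$ has exponential tails with absolute constants. Integrating the tail gives $\E[\mathbf 1_Eq_\xi]\le Cp\ln(e/p)$, where $p=\Pr[E]$ and $C\ge1$ is a constant. Hence $\|\xi_\tau(x)\|\le Cp\ln(e/p)\le C$. By concavity, $\E_x\|\xi_\tau(x)\|\le C\phi\ln(e/\phi)$.

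Let $\tau_1\le J$ be the first time that $\phi=4\alpha$. Before $\tau_1$ we have $\E_x\|\xi_\tau\|\le4C\alpha\ln(1/\alpha)$. Set $\eta=1/(4CJ\ln(1/\alpha))$. As $\phi(0)\le2\alpha$, equation \eqref{eq:deriv} gives
\[
\int_0^{\tau_1}\E_x\big[\langle\theta,\xi_\tau(x)\rangle-\eta\|\xi_\tau(x)\|\big]\,d\tau\ge\alpha .
\]
The bracket is at most $CW$. So for uniform $\tau\in[0,J]$ and $x\sim D$, it is at least $\alpha/(2J)$ with probability at least $\alpha/(2CJW)$. Estimate $\xi_\tau(x)$ to within $\alpha/(8JW)$ in norm by sampling $g$. The bracket stays positive for the estimate, and we output the estimate normalized.
\end{proof}

\subsection{Filtering}

Let $\Lambda=8\ln(4e/w)$. The Carbery--Wright inequality \cite{CW01} says that a nonzero polynomial $\psi\ge0$ of degree at most $4$ has $D(\psi\le\delta\,\E_D\psi)=O(\delta^{1/4})$. Fix $\Gamma=O(\Lambda^4)$, with $\Gamma\ge1$, so that for all such $\psi$,
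\begin{equation}\label{eq:cw}
D\big(\psi\le\E_D\psi/\Gamma\big)\le1/(4\Lambda).
\end{equation}
Define
\[
\Gamma_1=10^4\Lambda\Gamma^3,\quad V=2\Lambda\Gamma_1,\quad c_0=\frac1{30V},\quad\sigma^2=\frac{c_0}{64\Lambda},\quad M=\Big\lceil\frac\Lambda{c_0}\Big\rceil .
\]
These numbers and their reciprocals are at most $\polylog(2/w)$.

Draw a sample $S$ of $\poly(n/w)$ points from $D^\star$, and let $S_D$ be its lucky points. With probability at least $1/2$ the following hold, and we assume them from now on.
\begin{itemize}
\item[(S1)] $|S_D|\ge w|S|/2$.
\item[(S2)] Each set defined by one polynomial inequality of degree at most $4$ has the same measure, up to $c_0w/(8\Lambda)$, under $S_D$ as under $D$, and under $S$ as under $D^\star$.
\item[(S3)] $\E_{S_D}q^2\le2\,\E_Dq^2$ for every quadratic $q$.
\end{itemize}
Here (S2) is the VC theorem. For (S3), apply Chebyshev's inequality to each entry of the empirical Gram matrix of an orthonormal basis of quadratics.

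We maintain weights $\omega:S\to[0,1]$, initially $1$. Their \emph{mass} is $\E_S\omega$, and $P$ is the distribution proportional to $\omega$. Applying a \emph{score} $\chi:S\to[0,1]$ replaces $\omega$ by $\omega(1-\chi)$. The \emph{rate} of the score is $\E_P\chi$. The score is \emph{safe} if $\E_{S_D}[\omega\chi]\le\E_P\chi/\Lambda$. It is \emph{strong} if it is safe and has rate at least $c_0$.

\begin{claim}[Few strong scores]\label{cl:budget}
Suppose the unsafe scores applied so far have removed mass at most $w/8$ in total. Then $\E_{S_D}\omega\ge1/2$, the covariance of $P$ is nonsingular, and fewer than $M$ strong scores have been applied.
\end{claim}

\begin{proof}
While $\E_{S_D}\omega\ge1/2$, the mass is at least $w/4$. A score of rate $r$ multiplies the mass by $1-r$, so the rates so far sum to at most $\ln(4/w)$.

After one more step, safe scores have lowered $\E_{S_D}\omega$ by at most $(\ln(4/w)+1)/\Lambda=1/8$ in total. By (S1), unsafe scores have lowered it by at most $1/4$. The first statement follows by induction. The second holds because, by (S2), no hyperplane contains half of $S_D$. The third holds because $Mc_0>\ln(4/w)$.
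\end{proof}

From here on, we use coordinates in which the current $P$ has mean $0$ and covariance $I$. Medians are taken under $P$, using the midpoint if there are several.

\begin{quote}
\textbf{Split}$(\xi)$, for a unit $\xi=(a,H)$. Let $q=q_\xi$ and $\bar q=q-\med q$. Draw $z\sim D^\star$. Choose $\psi$ uniformly from
\[
\langle a,x\rangle^2,\quad\|Hx\|^2,\quad\langle Hz,x\rangle^2,\quad\bar q^{\,2},\quad-\bar q^{\,2},\quad q,\quad-q,
\]
and apply the score $\mathbf 1[\psi\le\med\psi]$.
\end{quote}

\begin{claim}[Splitting]\label{cl:split}
If $\E_D\bar q^{\,2}\ge\Gamma_1$ or $|\mu^\top H\mu|>14\Gamma$, then Split applies a strong score with probability at least $w/168$.
\end{claim}

\begin{proof}
The rate is at least $1/2$. By (S2), the score is strong whenever $D(\psi\le\med\psi)\le1/(4\Lambda)$. For $\psi\ge0$, \eqref{eq:cw} shows that this holds if $\E_D\psi>\Gamma\med\psi$, and we also have $\med\psi\le2\,\E_P\psi$. We show that some choice of $\psi$ works with probability at least $w/24$ over $z$.

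The first two choices have $\E_P\psi\le1$. So we may assume that $\E_D\langle a,x\rangle^2\le2\Gamma$ and $\E_D\|Hx\|^2\le2\Gamma$.

Let $h(z)=\E_{x\sim D}\langle Hz,x\rangle^2$, and suppose $\E_Dh>196\Gamma^2$. Since $h$ is a sum of squares of linear forms, $\E_Dh^2\le3(\E_Dh)^2$. For lucky $z$, the Paley--Zygmund inequality gives $h(z)>98\Gamma^2$ with probability at least $1/12$. Markov's inequality gives $\|Hz\|^2\le48\Gamma$ except with probability $1/24$. When both hold, the third choice has median at most $96\Gamma$, so it works.

It remains to treat the case
\[
\E_Dh=\operatorname{tr}(H\Sigma H\Sigma)+2\mu^\top H\Sigma H\mu+(\mu^\top H\mu)^2\le196\Gamma^2 .
\]
Here $|\mu^\top H\mu|\le14\Gamma$, so by hypothesis $\E_D\bar q^{\,2}\ge\Gamma_1$. Also $\operatorname{Var}_D(x^\top Hx)\le2\,\E_Dh$, so $q$ has standard deviation at most $22\Gamma$ under $D$.

Let $r^2=\med\bar q^{\,2}$. If $\Gamma r^2<\Gamma_1$, the fourth choice works. Otherwise $r^2\ge10^4\Lambda\Gamma^2$, and Chebyshev's inequality gives $D(|q-\E_Dq|\ge r/2)\le1/(4\Lambda)$. This event contains
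\begin{itemize}
\item $\{|\bar q|\ge r\}$, if $|\E_D\bar q|\le r/2$;
\item $\{\bar q\le0\}$, if $\E_D\bar q>r/2$;
\item $\{\bar q\ge0\}$, if $\E_D\bar q<-r/2$.
\end{itemize}
These are the sets removed by the last three choices.
\end{proof}

Call $P$ \emph{regular} if $\E_Pq_\xi^2\le V$ for all unit $\xi$. This is an eigenvalue condition, so we can check it or find a violating $\xi$ in polynomial time.

\begin{claim}[Consequences of regularity]\label{cl:regular}
Suppose $P$ is regular and $\E_{S_D}\omega\ge1/2$. Then:
\begin{enumerate}
\item $P(|\langle v,x\rangle-b|\ge1/2)\ge c_0$ for every unit vector $v$ and every $b\in\R$;
\item $\Cov(D^\star)\succeq(c_0w/32)I$, if this covariance exists;
\item $\|\theta\|\le16\Gamma V/w$.
\end{enumerate}
\end{claim}

\begin{proof}
Regularity gives $\E_P\langle v,x\rangle^4\le V+1$. So $Y=\langle v,x\rangle-b$ has $\E Y^2=1+b^2$ and $\E Y^4\le16V(1+b^2)^2$. Paley--Zygmund gives $P(Y^2\ge1/4)\ge9/(256V)\ge c_0$, which is the first statement. The mass is at least $w/4$, so by (S2) this event has probability at least $c_0w/8$ under $D^\star$. That gives the second statement.

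For unit $\xi$, (S1) gives $\E_{S_D}[\omega q_\xi^2]\le2V/w$. Hence at least a quarter of $S_D$ has $q_\xi^2\le8V/w$. By (S2) and \eqref{eq:cw}, $\E_Dq_\xi^2\le8\Gamma V/w$. Taking the supremum over $\xi$,
\[
\|\mu\|^2+\|\Sigma+\mu\mu^\top-I\|_F^2\le8\Gamma V/w .
\]
The third statement follows by the triangle inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gauss}}

Set $W=(16\Gamma V/w+3\sqrt V)/\sigma^2$. In case (a), set $\lambda_0=c_0w/(32\kappa(1+3\sqrt V))$. These determine $J$ and $\eta$ in Claims~\ref{cl:noise} and~\ref{cl:cut}. We have $J=O(\log(\kappa/(\alpha w)))$ in case (a) and $J=O(\log(\ell/(\alpha w)))$ in case (b). The strategy runs $M$ phases, and aborts if an operation is undefined.

\begin{quote}
\textbf{One phase.}
\begin{enumerate}
\item While $P$ has nonsingular covariance and is not regular, find a violating $\xi$. Apply the score proportional to $(q_\xi-\med q_\xi)^2$ on the support of $P$, scaled to have maximum $1$.
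\item With probability $1/2$, \emph{rewind}. Choose one of the steps just made, each with probability equal to the mass it removed, and abort with the remaining probability. Restore the state just before that step, run Split on its direction, and end the phase.
\item Otherwise \emph{search}, starting with no constraints. Let $\hat\theta=(\hat\mu,\hat\Sigma-I)$ be the point of least norm satisfying the current constraints. Repeatedly apply the first case that holds.
\begin{itemize}
\item[(i)] If $\|\hat\theta\|\ge3\sqrt V$, run Split$(\hat\theta/\|\hat\theta\|)$ and end the phase.
\item[(ii)] If $v^\top\hat\Sigma v<\sigma^2$ for a unit $v$, toss a coin. On heads, cut with $\xi=(0,vv^\top)$. On tails, draw $z\sim D^\star$, apply the score $\mathbf 1[|\langle v,x-z\rangle|\ge1/2]$, and end the phase.
\item[(iii)] Name $G=N(\hat\mu,\hat\Sigma)$. In the coordinates $\hat\Sigma^{-1/2}(x-\hat\mu)$, apply Claims~\ref{cl:noise} and~\ref{cl:cut} with a fresh sample from $D^\star$, obtaining $(a,H)$. Cut with $\xi=\sigma^2(\hat\Sigma^{-1/2}a,\ \hat\Sigma^{-1/2}H\hat\Sigma^{-1/2})$.
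\end{itemize}
To \emph{cut} with $\xi$ is to add the constraint $\langle\,\cdot-\hat\theta,\xi\rangle\ge\sigma^2\eta$.
\end{enumerate}
\end{quote}

Put $b_0=w/(8M)$. A phase \emph{succeeds} if the player wins during it, or if it ends with a strong score and the unsafe scores that it keeps remove mass at most $b_0$. By Claim~\ref{cl:budget}, $M$ consecutive successes must include a win. We bound the probability that a phase succeeds, given that the earlier ones did.

\paragraph{The filter.}
Each step of the filter sets some weight to zero, so there are at most $|S|$ steps. Call a step \emph{bad} if $\E_D\bar q^{\,2}\ge\Gamma_1$. Every other step is safe, since by (S3),
\[
\E_{S_D}\bar q^{\,2}\le2\Gamma_1=V/\Lambda\le\E_P\bar q^{\,2}/\Lambda .
\]
The last inequality uses $\E_Pq=0$ and $\E_Pq^2>V$.

Suppose the bad steps remove mass more than $b_0$. Take the shortest initial sequence of bad steps that does so. With probability at least $b_0/2$ we rewind to one of them. The bad steps before it removed mass at most $b_0$, and Claim~\ref{cl:split} applies. So the phase succeeds with probability at least $b_0w/336$.

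Suppose instead that the bad steps remove mass at most $b_0$. By Claim~\ref{cl:budget}, the filter ends with $P$ regular and $\E_{S_D}\omega\ge1/2$. With probability $1/2$ we search, and Claim~\ref{cl:regular} applies.

\paragraph{The search is short.}
Every feasible point $\theta'$ satisfies
\begin{equation}\label{eq:proj}
\langle\theta'-\hat\theta,\hat\theta\rangle\ge0 .
\end{equation}
All cuts have $\|\xi\|\le1$, so each moves $\hat\theta$ by at least $\sigma^2\eta$. By \eqref{eq:proj}, each raises $\|\hat\theta\|^2$ by at least $\sigma^4\eta^2$. There are therefore at most $\lceil9V/(\sigma^4\eta^2)\rceil$ cuts.

\paragraph{Each iteration has a fair chance.}
Suppose $\theta$ is feasible, as it is initially. We show that with probability $\Omega(w\alpha/(JW))$, the next iteration wins, applies a strong score, or makes a cut that $\theta$ satisfies.

In case (i), let $\xi=(a,H)=\hat\theta/\|\hat\theta\|$. By \eqref{eq:proj}, $\langle\theta,\xi\rangle\ge3\sqrt V$. By regularity, $|\med q_\xi|\le\sqrt{2V}$. So either $|\mu^\top H\mu|>14\Gamma$, or
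\[
\E_D\bar q\ge3\sqrt V-14\Gamma-\sqrt{2V}\ge\sqrt{\Gamma_1}.
\]
Claim~\ref{cl:split} applies in both events.

In case (ii), if $v^\top\Sigma v\ge2\sigma^2$ then $\theta$ satisfies the cut. Otherwise Chebyshev's inequality gives
\[
D(|\langle v,x-\mu\rangle|\ge1/4)\le32\sigma^2=c_0/(2\Lambda).
\]
With probability at least $w/2$, the point $z$ is lucky and $|\langle v,z-\mu\rangle|<1/4$. By (S2), the score then has mean at most $c_0/\Lambda$ on $S_D$. Its rate is at least $c_0$ by Claim~\ref{cl:regular}(1), so it is strong.

In case (iii), $\sigma^2I\preceq\hat\Sigma\preceq(1+3\sqrt V)I$. In the new coordinates, the parameter of $D$ is
\[
\tilde\theta=\big(\hat\Sigma^{-1/2}(\mu-\hat\mu),\ \hat\Sigma^{-1/2}(\Sigma-\hat\Sigma)\hat\Sigma^{-1/2}\big).
\]
Claim~\ref{cl:regular}(3) gives $\|\tilde\theta\|\le W$. Under assumption (a), Claim~\ref{cl:regular}(2) gives $\Sigma\succeq\lambda_0\hat\Sigma$. So if the opponent returns a test, Claims~\ref{cl:noise} and~\ref{cl:cut} apply. With probability $\Omega(w\alpha/(JW))$ we obtain
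\[
\langle\theta-\hat\theta,\xi\rangle=\sigma^2\langle\tilde\theta,(a,H)\rangle\ge\sigma^2\eta .
\]

\paragraph{Conclusion.}
The number of phases and the number of cuts per phase are polynomial in $J$ and $\log(1/(\alpha w))$. So the player wins with probability $\exp(-\poly(J,\log(1/(\alpha w))))$. Least-norm points can be found within the claimed cost by trying all sets of tight constraints. In case (b), a query to $T'$ takes time $(n\ell)^{O(\ell)}$. All other steps take polynomial time. Repetition completes the proof. \qed

\subsection{Removing the condition number}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Use the parameters of Lemma~\ref{lem:reduction} with $\lambda=8$ and with $\eps/2$ in place of $\eps$. Choose $c$ so that $c\eps^2\le\eps'/2$. We may assume $\Delta\le\eps'$. We build a base refuter for which every test in the reduction has degree $\ell$.

By affine invariance, take $G=N(0,I)$. Its moments $m_I=\E_Gx^I$ of degree at most $\ell$ are bounded by $\ell^\ell$. Put $\zeta=\Delta/(40\ell^\ell)$, and choose $r\ge2$ with
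\[
\E_G\big[\|x\|^\ell\,\mathbf 1[\|x\|\ge r-1]\big]\le\zeta .
\]
By Gaussian tail bounds, $r^2=O(n+\ell\log(n\ell)+\log(1/\Delta))$ suffices. Then $r^\ell\le(n\ell)^{O(\ell)}/\Delta$.

Let $E_b$ be the event that $y=b$ and $\|x\|\le r$. The refuter estimates $\E[\mathbf 1_{E_b}x^I]$ to within $\zeta$, for $b=\pm1$ and all $0\le|I|\le\ell$. It accepts if every estimate is within $3\zeta$ of $m_I/2$. It uses $m=(n\ell)^{O(\ell)}\poly(1/\Delta)$ examples, and we may assume $m\ge r^\ell/\zeta$. Completeness follows from the choice of $r$.

If it accepts with accurate estimates, each $E_b$ has probability within $4\zeta$ of $1/2$. The moments of $x$ conditioned on $E_b$ are then within $24\zeta\ell^\ell\le\Delta$ of the $m_I$. By hypothesis, $\E[f\mid E_b]$ is within $\eps'/2$ of $\E_Gf$. Hence $\E[yf]\le\eps'/2+16\zeta<\eps'$, which proves soundness.

Now suppose that, in Lemma~\ref{lem:blend}, this refuter accepts a randomly labeled blend $B$ with probability at most $0.6$. Then one of the functions
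\[
g=\pm\,x^I\,\mathbf 1[\|x\|\le r]/r^\ell
\]
has $\E_Bg-\E_Gg\ge3\zeta/r^\ell$. By trying them all, we find one with gap at least $1/m$, and we use it in place of Fact~\ref{fact:hybrid}.

With this change, the function $s$ in that lemma is a known polynomial of degree at most $\ell$ on the ball of radius $r$. Also $G(\|x\|\ge r-1)\le\zeta\le\alpha/2$. So $T=\{s\le1/2\}$ has degree $\ell$. Apply Lemmas~\ref{lem:gauss}(b), \ref{lem:reduction} and~\ref{lem:equiv}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:apps}(1)]
Degree-$d$ PTFs are closed under affine maps. Slot, Tiegel, and Wiedmer \cite{STW24} show that they are fooled to error $\delta$ by every distribution that matches the moments of $N(0,I)$ up to degree $\ell=O_d(\delta^{-4d\cdot7^d})$ with slack $\Delta=(n\ell)^{-O_d(\ell)}$. Apply Theorem~\ref{thm:moments} with $\delta=c\eps^2$.
\end{proof}

\section{Limits on lifting ordinary learners}\label{sec:lower}

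Monotone functions of $d$ out of $n$ variables form a class closed under restrictions. They are agnostically learnable under the uniform distribution in time $n^{O(\sqrt d/\eps^2)}$ \cite{BT96,KKMS08}. If Theorem~\ref{thm:main} held for ordinary learners, it would learn them under depth-$d$ trees in time $n^{O(\sqrt d)}2^{O(d^2)}$. For $\omega(1)\le d\le o(\log n)$, that would break the following barrier.

\begin{proposition}
Let $d\le\sqrt n$ be sufficiently large. Consider an SQ algorithm that learns this class to error $1/4$ under all depth-$d$ decision tree distributions with uniform leaves. It needs $n^{\Omega(d)}$ queries or tolerance $n^{-\Omega(d)}$.
\end{proposition}

\begin{proof}
Let $C\subseteq\mathbb F_2^d$ be spanned by $\lfloor d/100\rfloor$ random vectors, and let $C_0$ be spanned by all but the last. By union bounds, we can fix them so that two properties hold. Every nontrivial sum of the generators has weight in $[0.4d,0.6d]$. Every nonzero word of $C_0^\perp$ has weight at least $c'd$, for a constant $c'>0$.

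The nonzero words of $C$ form an antichain, since $x<x'$ would give $|x'|=|x|+|x+x'|\ge0.8d$. So some monotone $f$ equals $1$ on $C\setminus C_0$ and $-1$ on $C_0$.

Let $\iota$ be a random ordered tuple of $d$ distinct coordinates. Define $Z_\iota$ by taking $x_\iota$ uniform on $C$, the other coordinates uniform, and $y=f(x_\iota)$. Its marginal is a depth-$d$ tree distribution. The pair $(x,y)$ is uniform on an affine subspace with at most $2^d$ nontrivial constant characters. Each of them involves between $c'd$ and $d$ coordinates of $x$.

Let $U$ be uniform on all pairs $(x,y)$. For any query $\varphi$ with $|\varphi|\le1$, Cauchy--Schwarz and Parseval give
\[
\E_\iota\big(\E_{Z_\iota}\varphi-\E_U\varphi\big)^2\le4^d\Big/\binom n{\lceil c'd\rceil}=n^{-\Omega(d)} .
\]
Answer every query according to $U$, and regard the correlation of the final hypothesis as one more query. If the algorithm violates the stated bounds, then for most $\iota$ all these answers are legal. The hypothesis then has error $1/2-o(1)$.
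\end{proof}

\begin{thebibliography}{DKLPP23}\small
\bibitem[BFJ+94]{BFJ94} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.
\bibitem[BLMT23]{BLMT23} G.~Blanc, J.~Lange, A.~Malik, L.-Y.~Tan. Lifting uniform learners via distributional decomposition. STOC 2023.
\bibitem[BLST25]{BLST25} G.~Blanc, J.~Lange, C.~Strassle, L.-Y.~Tan. A distributional-lifting theorem for PAC learning. COLT 2025. arXiv:2506.16651.
\bibitem[BOW10]{BOW10} E.~Blais, R.~O'Donnell, K.~Wimmer. Polynomial regression under arbitrary product distributions. Machine Learning, 2010.
\bibitem[BRST21]{BRST21} J.~Bruna, O.~Regev, M.~J.~Song, Y.~Tang. Continuous LWE. STOC 2021.
\bibitem[BT96]{BT96} N.~Bshouty, C.~Tamon. On the Fourier spectrum of monotone functions. J.~ACM, 1996.
\bibitem[CM19]{CM19} S.~Chen, A.~Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. STOC 2019.
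\bibitem[CSV17]{CSV17} M.~Charikar, J.~Steinhardt, G.~Valiant. Learning from untrusted data. STOC 2017.
\bibitem[CW01]{CW01} A.~Carbery, J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. Math.~Res.~Lett., 2001.
\bibitem[dlPG99]{dlPG99} V.~de la Pe\~na, E.~Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.
\bibitem[DIKM26]{DIKM26} I.~Diakonikolas, G.~Iakovidis, D.~Kane, M.~Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.
\bibitem[DKK+16]{DKK16} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, A.~Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
\bibitem[DKLPP23]{DKLPP23} I.~Diakonikolas, D.~Kane, J.~Lee, A.~Pensia, T.~Pittas. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. NeurIPS 2023.
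\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~Kane, A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
\bibitem[DKS18]{DKS18} I.~Diakonikolas, D.~Kane, A.~Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018.
\bibitem[Fel10]{Fel10} V.~Feldman. Distribution-specific agnostic boosting. ICS 2010.
\bibitem[FOS08]{FOS08} J.~Feldman, R.~O'Donnell, R.~Servedio. Learning mixtures of product distributions over discrete domains. SIAM J.~Comput., 2008.
\bibitem[GKK23]{GKK23} A.~Gollakota, A.~Klivans, P.~Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. STOC 2023.
\bibitem[GKSV23]{GKSV23} A.~Gollakota, A.~Klivans, K.~Stavropoulos, A.~Vasilyan. Tester-learners for halfspaces: universal algorithms. NeurIPS 2023.
\bibitem[HKRR18]{HKRR18} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, G.~Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. ICML 2018.
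\bibitem[KK09]{KK09} A.~Kalai, V.~Kanade. Potential-based agnostic boosting. NIPS 2009.
\bibitem[KKMS08]{KKMS08} A.~Kalai, A.~Klivans, Y.~Mansour, R.~Servedio. Agnostically learning halfspaces. SIAM J.~Comput., 2008.
\bibitem[KL18]{KL18} P.~Kothari, R.~Livni. Improper learning by refuting. ITCS 2018.
\bibitem[KM21]{KM21} Z.~Kelley, R.~Meka. Random restrictions and PRGs for PTFs in Gaussian space. arXiv:2103.14134.
\bibitem[KSTV25]{KSTV25} A.~Klivans, K.~Stavropoulos, K.~Tian, A.~Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. 2025.
\bibitem[Lin83]{Lin83} B.~Lindsay. The geometry of mixture likelihoods: a general theory. Ann.~Statist., 1983.
\bibitem[MV10]{MV10} A.~Moitra, G.~Valiant. Settling the polynomial learnability of mixtures of Gaussians. FOCS 2010.
\bibitem[RV23]{RV23} R.~Rubinfeld, A.~Vasilyan. Testing distributional assumptions of learning algorithms. STOC 2023.
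\bibitem[STW24]{STW24} L.~Slot, S.~Tiegel, M.~Wiedmer. Testably learning polynomial threshold functions. NeurIPS 2024. arXiv:2406.06106.
\bibitem[TTV09]{TTV09} L.~Trevisan, M.~Tulsiani, S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
\bibitem[Vad17]{Vad17} S.~Vadhan. On learning vs.\ refutation. COLT 2017.
\end{thebibliography}

\end{document}
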